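# Estimation Error Can Trap Estimated Gradient Descent at a Strict Saddle Point When the Batch Size Varies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimated gradient descent replaces the gradient by an average of Gaussian finite differences. Bai, Agarwal and Aggarwal showed that it escapes saddle points given a very large batch and an added perturbation, and suggested that the estimation error may itself help. We show that this error can instead make a strict saddle attracting. For $\ell$-smooth functions on $\mathbb R^d$, $d\ge3$, and step size $1/\ell$, we give periodic schedules that use $d-2$ samples in an arbitrarily small fraction of the iterations and any fixed number $m\ge d+1$ in the rest. With a geometrically decreasing smoothing radius, the method then converges almost surely, from every initial point, to the saddle of a quadratic with weak negative curvature. Conversely, with at least $d+1$ samples in every iteration and a small fixed smoothing radius, the method leaves weak saddles with constant probability at the rate of gradient descent, up to logarithms, and needs no perturbation. With a logarithmically more cautious step size, it finds an $\epsilon$-second-order stationary point in $\widetilde O(d/\epsilon^2)$ queries, again without perturbation.

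## I. Introduction

Gradient descent minimizes $f:\mathbb R^d\to\mathbb R$ through the update

$$\mathbf x_{t+1}=\mathbf x_t-\eta\nabla f(\mathbf x_t).$$

When only function values are available, the gradient can be estimated from finite differences along $m$ Gaussian directions [2]. Bai, Agarwal and Aggarwal [1] analyzed this method with an added perturbation. They obtained an $\epsilon$-second-order stationary point in $\widetilde O(\epsilon^{-2})$ iterations, each using $\widetilde O(d^{2+\theta/2}/\epsilon^{6+\theta})$ samples, for any $\theta>0$. They also asked whether the estimation error could take over the role of the perturbation.

For vanishing smoothing radius, the estimate is unbiased and its negative is a descent direction. One might therefore expect an occasional small batch to be harmless near a saddle point. This raises the question: *How far can the batch size be lowered before estimated gradient descent stops escaping saddle points?*

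For saddles with weak negative curvature, and guarantees that must cover varying schedules, we answer this question up to replacing $d+1$ by $d-2$.

- **A trap (Theorem 1).** Suppose one available step size and batch size satisfy $\eta\ell\ge 2m/(m+d-2)$. Using them in short periodic bursts makes certain weak strict saddles attracting, however accurate the other iterations are. The trap survives small changes of the function. Perturbations and smoothing of radius $r$ need $r^{-\Omega(1)}$ iterations to overcome it.
- **A converse (Theorem 2).** Suppose every iteration satisfies $\eta\ell\le 2m/(m+d+1)$ and the smoothing radius is small and positive. Then the estimation error alone gives escape with constant probability, provided the negative curvature is at most $\ell$ divided by a logarithmic factor.
- **Removing the perturbation (Theorem 3).** A step size smaller by a logarithmic factor removes the restriction on the curvature. This answers the question in [1] with $\widetilde O(d/\epsilon^2)$ queries in total, and as few as two per iteration.

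The key idea is that the error couples the escape direction to the directions of high curvature. During a burst, part of the escape coordinate leaks into those directions, is amplified there, and returns with a random sign. One period thus multiplies the escape coordinate by about $1+\gamma S$, where $S$ is symmetric and $-\gamma\ell$ is the negative eigenvalue. For a suitable $\gamma$, such factors shrink the typical iterate, even though the mean iterate moves away from the saddle.

## II. Related Work

**Model-Based Non-Convex Optimization:** Gradient descent with small steps avoids strict saddles from almost every initial point [3], and perturbations make the escape fast [4]. Gradient noise also gives escape when it excites a direction of negative curvature [5], [6]. The authors of [7] prove avoidance results without such an excitation assumption.

In the other direction, stabilization of linear systems by noise is classical [8], and stochastic gradient descent can converge to local maxima and saddle points [9], [10]. In the latter examples, the noise comes from the data or the model. In contrast, our noise is prescribed by the Gaussian estimator. Restricted to the escape direction of a quadratic, this estimator can only push outward, so the trap has to pass through the other coordinates.

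**Model-Free Non-Convex Optimization:** Methods that spend order $d$ queries on each gradient find second-order stationary points in $\widetilde O(d/\epsilon^2)$ queries [11], [12], or $\widetilde O(d/\epsilon^{7/4})$ with momentum [13]. For Gaussian two-point estimates, Ren, Tang and Li [14] obtain $\widetilde O(d/\epsilon^{5/2})$ queries with an isotropic perturbation in every iteration. Theorem 3 saves a factor $\epsilon^{-1/2}$ over that result and removes the perturbation. It does not improve on the accelerated bound.

Song et al. [15] study mean-square stability of Gaussian zeroth-order methods. The condition in our converse is of that type. The trap is governed by a first moment instead. To our knowledge, it is the first example in which the Gaussian estimator makes a strict saddle attracting.

**Techniques:** A first-moment condition also governs the weakly coupled random matrix products of Derrida and Hilhorst [16]. The integral in Lemma 3 is classical in the theory of entire functions [17]. The comparison of two runs in Theorem 2 follows [4], and Lemma 6 uses Gaussian integration by parts as in Malliavin calculus.

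## III. Problem Formulation and Assumptions

### A. Notations

Throughout, $d\ge2$. Bold letters denote vectors and matrices, and $\|\cdot\|$ is the Euclidean or spectral norm. For a random quantity $X$, let $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. We write $f^*=\inf f$, and $h=\eta\ell$ for a normalized step size. The notation $\widetilde O$ hides logarithmic factors.

### B. Definitions

**Definition 1.** A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz, and $\rho$-Hessian Lipschitz if its Hessian is $\rho$-Lipschitz. A stationary point is a strict saddle if its Hessian has a negative eigenvalue. A point $\mathbf x$ is an $\epsilon$-second-order stationary point if $\|\nabla f(\mathbf x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(\mathbf x))\ge-\sqrt{\rho\epsilon}$.

**Definition 2.** A *setting* is a pair $(\eta,m)$ of a positive step size and a batch size. It is *safe* if

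$$\eta\ell\le\frac{2m}{m+d+1}.$$

### C. Problem Formulation

We study the iteration

$$\mathbf x_{t+1}=\mathbf x_t-\eta_t\hat\nabla f(\mathbf x_t)+\boldsymbol\xi_t,\qquad
\hat\nabla f(\mathbf x_t)=\frac1{m_t}\sum_{i=1}^{m_t}\frac{f(\mathbf x_t+v_t\mathbf u_{t,i})-f(\mathbf x_t)}{v_t}\,\mathbf u_{t,i}. \tag{1}$$

This is the estimator of [1]. When $v_t=0$, the quotient means the directional derivative.

**Assumption 1.** The function $f$ is twice continuously differentiable and $\ell$-smooth.

**Assumption 2.** The point $\mathbf x_0$ and the numbers $\eta_t,m_t,v_t,r_t$ are fixed in advance, and $\|\boldsymbol\xi_t\|\le r_t$. The directions $\mathbf u_{t,i}\sim\mathcal N(0,\mathbf I_d)$ are independent of each other and of all earlier iterations.

Both assumptions are in force throughout.

## IV. Proposed Construction

In this section, we identify the settings that amplify errors, and then define the schedule and the function.

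### A. Estimation of the Gradient

Let $\mathbf W=\frac1m\sum_i\mathbf u_i\mathbf u_i^\top$. Gaussian moment identities give

$$\mathbb E\mathbf W=\mathbf I,\qquad \mathbb E\|(\mathbf W-\mathbf I)\mathbf g\|^2=\frac{d+1}{m}\|\mathbf g\|^2. \tag{2}$$

By smoothness, each difference quotient is within $\ell v\|\mathbf u_i\|^2/2$ of the directional derivative. Since $\mathbb E\|\mathbf u_i\|^6=d(d+2)(d+4)$,

$$\hat\nabla f(\mathbf x)=\mathbf W\nabla f(\mathbf x)+\boldsymbol\omega,\qquad \|\boldsymbol\omega\|_{L^2}\le2\ell vd^{3/2}. \tag{3}$$

Split off the first coordinate, writing

$$\mathbf x=(z,\mathbf y),\qquad \mathbf W=\begin{pmatrix}w&\mathbf b^\top\\ \mathbf b&\mathbf V\end{pmatrix}.$$

For a unit vector $\mathbf y\in\mathbb R^{d-1}$, put

$$\mu(\eta,m)=\mathbb E\|(\mathbf I-h\mathbf V)\mathbf y\|.$$

By rotation invariance, this does not depend on $\mathbf y$. We call a setting *amplifying* if $\mu(\eta,m)>1$.

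**Lemma 1.** We have $\mathbb E\|(\mathbf I-h\mathbf V)\mathbf y\|^2=(1-h)^2+h^2d/m$, which is less than $1$ for a safe setting. Every setting with

$$\eta\ell\ge\frac{2m}{m+d-2}$$

is amplifying.

*Proof.* The identity follows from (2) in dimension $d-1$. For a safe setting, its right side is at most $1-h^2/m$.

Decomposing the directions along $\mathbf y$ and its orthogonal complement gives

$$m\mathbf V\mathbf y=\chi_1\mathbf y+\sqrt{\chi_1}\,\boldsymbol\zeta,$$

where $\chi_1\sim\chi^2_m$ and $\boldsymbol\zeta$ is an independent standard Gaussian vector in that $(d-2)$-dimensional complement. Put $\chi_2=\|\boldsymbol\zeta\|^2$. The variables $\vartheta=\chi_1/(\chi_1+\chi_2)$ and $Y=h(\chi_1+\chi_2)/m$ are independent, by the beta–gamma decomposition (for $d=2$, $\vartheta=1$). Concavity of the square root gives

$$\|(\mathbf I-h\mathbf V)\mathbf y\|=\sqrt{1-\vartheta+\vartheta(Y-1)^2}\ge1-\vartheta+\vartheta|Y-1|.$$

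The hypothesis says that $\mathbb EY\ge2$. Since $\mathbb P(Y<1)>0$, we get $\mathbb E|Y-1|>\mathbb EY-1\ge1$. Hence $\mu>1$. ∎

### B. The Schedule and the Function

Fix an amplifying setting $(\eta_+,m_+)$ and a safe setting $(\eta_-,m_-)$. For integers $k\ge1$ and $m\ge m_-$, the schedule $\mathcal S(k,m)$ repeats the following period of length $n=2k^2+2k$:

1. Run $k^2$ iterations with $(\eta_-,m)$.
2. Run a burst of $2k$ iterations with $(\eta_+,m_+)$.
3. Run $k^2$ iterations with $(\eta_-,m)$.

Bursts occupy a fraction $1/(k+1)$ of the iterations. The two settings may share their step size, or their batch size. For $d\ge3$, one example is $\eta_\pm=1/\ell$, $m_+=d-2$ and $m_-=d+1$.

The saddle will have Hessian $\ell\mathbf H_\gamma$, where

$$\mathbf H_\gamma=\operatorname{diag}(-\gamma,1,\dots,1),\qquad 0<\gamma\le1.$$

To meet all the assumptions of [1], we truncate the quadratic. Let $q$ be even with $q(0)=q'(0)=0$. Let $q''$ interpolate linearly the values $1,1,-1,-1,0$ at the points $0,1,3,3.5,4.5$, and vanish beyond $4.5$. Then $0\le q\le7$, $|q'|\le3/2$, $|q''|\le1$, and $q''$ is $1$-Lipschitz. Define

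$$f_{\gamma,R}(\mathbf x)=\ell R^2\Big[-\gamma\,q(x^{(1)}/R)+\sum_{i=2}^dq(x^{(i)}/R)\Big].$$

This function equals $\frac\ell2\mathbf x^\top\mathbf H_\gamma\mathbf x$ for $\|\mathbf x\|\le R$. It is $\ell$-smooth and $(\ell/R)$-Hessian Lipschitz. Its gradient has norm at most $2\ell R\sqrt d$, and its infimum is at least $-7\ell R^2$.

## V. Guarantees for the Proposed Construction

The main result is the following.

**Theorem 1.** Let $(\eta_+,m_+)$ be amplifying and $(\eta_-,m_-)$ be safe. There are $p\in(0,1/2]$ and $C$, depending only on $d$, $\eta_\pm\ell$ and $m_\pm$, such that for every $k\ge C$ and $m\ge m_-$ there is $\gamma\in[e^{-Ck},e^{-k/C}]$ with the following property.

Let $0<R\le\infty$, and suppose that $\nabla f(0)=0$ and

$$\|\nabla^2f(\mathbf x)-\ell\mathbf H_\gamma\|\le\ell\gamma^{4/p}\qquad\text{for }\|\mathbf x\|\le R.$$

In particular, $0$ is a strict saddle. Run (1) with the schedule $\mathcal S(k,m)$, and let $\tau=\inf\{t:\|\mathbf x_t\|>R\}$. Then

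$$\mathbb E\big[\|\mathbf x_t\|^p\mathbf 1_{t\le\tau}\big]\le\gamma^{-3}\Big[(1-\gamma)^t\|\mathbf x_0\|^p+\sum_{s<t}(1-\gamma)^{t-1-s}(r_s+v_s)^p\Big], \tag{4}$$

$$\mathbb P(\tau\le T)\le\gamma^{-4}R^{-p}\Big[\|\mathbf x_0\|^p+\sum_{s<T}(r_s+v_s)^p\Big]. \tag{5}$$

If $\sum_t(r_t+v_t)^p<\infty$, then $\mathbf x_t\to0$ almost surely on $\{\tau=\infty\}$.

For the quadratic itself we may take $R=\infty$, so convergence holds from every initial point. Exact gradient descent with the same step sizes diverges on this quadratic whenever $z_0\ne0$.

The perturbation and stopping rule of [1] do not remove the trap.

**Corollary 1.** Fix $d,\ell,\rho$ and the constants of Algorithm 2 in [1], with step size $c/\ell$ and $c\le1$. Let $1\le m_+\le c(d-2)/(2-c)$, and fix a sufficiently large $k$. Change that algorithm only by using $m_+$ samples during the bursts of our schedule. For each small $\epsilon$ there is a function satisfying the assumptions of [1], with gradient bound and initial gap polynomial in $1/\epsilon$, on which the algorithm started at $0$ returns a point that is not $\epsilon$-second-order stationary. This happens with probability tending to $1$ as $\epsilon\to0$.

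This does not contradict [1], which requires a large batch in every iteration. It limits how far that requirement can be relaxed. The next statement shows that $\mu=1$ is the critical value for the construction.

**Proposition 1.** Suppose instead that $\mu(\eta_+,m_+)<1$. Then for every $p>0$ and all sufficiently small $\gamma$, inequality (4) fails for some $t$ on the quadratic $\frac\ell2\mathbf x^\top\mathbf H_\gamma\mathbf x$, with $\mathbf x_0=(1,0,\dots,0)$ and $r_t=v_t=0$. This holds for every deterministic ordering of the two settings.

We next give the converse for general functions.

**Theorem 2.** There is an absolute constant $C$ such that the following holds. Let $f$ be $\rho$-Hessian Lipschitz, with $\lambda_{\min}(\nabla^2f(\mathbf x_0))=-\gamma\ell<0$. Run (1) with safe settings, $\sum_t\eta_t=\infty$, $r_t=0$ and $v_t=v>0$. Let $L\ge2$ satisfy

$$L\ge C\log\frac{m_0}{\eta_0\rho v},\qquad v\le\frac{\gamma\ell}{C\rho Ld^{3/2}},$$

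and let $T$ be the least integer with $\gamma\sum_{t=1}^{T-1}h_t\ge L$. Suppose that

$$\sum_{t=1}^{T-1}\gamma^2h_t^2\,\frac{d+1}{m_t}\le4, \tag{6}$$

which is automatic when $\gamma L\le1$. Then

$$\mathbb P\Big(\max_{t\le T}\|\mathbf x_t-\mathbf x_0\|>\frac{\gamma\ell}{C\rho L}\Big)\ge\frac1C.$$

To compare the two theorems, fix $d\ge3$ and $J\ge1$, and take $\ell=\rho=\eta_t=1$. Let $\gamma$ come from Theorem 1 with $m_+=d-2$, $m=m_-=d+1$ and $k$ large. Run on $f_{\gamma,1}$ from $0$, with $r_t=0$ and $v=\gamma^{(J+6)/p}$.

- With $d+1$ samples throughout, the method leaves the ball of radius $\gamma^2$ within $O(\gamma^{-1}\log\gamma^{-1})$ iterations, with constant probability.
- With $d-2$ samples during the bursts, (5) shows that it stays in that ball for $\gamma^{-J}$ iterations, with probability at least $1-\gamma$.

**Theorem 3.** Let $f$ be $\rho$-Hessian Lipschitz, $0<\epsilon\le\ell^2/\rho$, and $1\le m\le d$. Let $\Delta$ be a finite upper bound on both $f(\mathbf x_0)-f^*$ and $\sqrt{\epsilon^3/\rho}$. For a sufficiently large absolute constant $C$, set

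$$L=C\log\frac{d\ell^2}{\rho\epsilon},\qquad \eta=\frac{m}{(m+d+1)L\ell},\qquad v=\frac{\epsilon}{\ell L^3d^{3/2}},\qquad N=\Big\lceil\frac{L^5\Delta}{\eta\epsilon^2}\Big\rceil.$$

Run (1) with these constant parameters and no perturbation. A uniformly chosen point among $\mathbf x_0,\dots,\mathbf x_{N-1}$ is $\epsilon$-second-order stationary with probability at least $0.9$. The number of queries is $O(L^6d\ell\Delta/\epsilon^2)$.

The rest of this section states the key lemmas and proves Theorem 1, Corollary 1 and Theorem 2. Proposition 1 and Theorem 3 are proved in Appendices E and F.

### A. Key Lemmas

In Lemmas 2–5 and the proof of Theorem 1, we divide $f$ by $\ell$, so that $\ell=1$. The positive constants $c,C$ may change from line to line. They depend only on $d,h_\pm,m_\pm$, as does the meaning of "large $k$". In particular, they do not depend on $m$ or $\gamma$.

Let $\mathbf e=(1,0,\dots,0)$, $\mu_+=\mu(\eta_+,m_+)$ and $a=\mu_+^{2k}$. Thus $a$ grows exponentially in $k$, while $n$ grows polynomially. Define

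$$\mathbf M_{s,t}=(\mathbf I-h_{t-1}\mathbf W_{t-1}\mathbf H_\gamma)\cdots(\mathbf I-h_s\mathbf W_s\mathbf H_\gamma),$$

where an empty product is the identity. In coordinates, this linear iteration is

$$z_{t+1}=z_t+\gamma h_tw_tz_t-h_t\mathbf b_t^\top\mathbf y_t,\qquad
\mathbf y_{t+1}=(\mathbf I-h_t\mathbf V_t)\mathbf y_t+\gamma h_t\mathbf b_tz_t. \tag{7}$$

For $0\le s<t<n$, put

$$c_{st}=-h_sh_t\,\mathbf b_t^\top(\mathbf I-h_{t-1}\mathbf V_{t-1})\cdots(\mathbf I-h_{s+1}\mathbf V_{s+1})\,\mathbf b_s,\qquad S=\sum_{s<n/2\le t}c_{st}.$$

The term $c_{st}$ describes error that leaves the escape coordinate at time $s$ and returns at time $t$. It does not depend on $\gamma$. The first lemma shows that $S$ is symmetric and large.

**Lemma 2.** The variables $S$ and $-S$ have the same law. There is a constant $\beta\ge2$ such that, for large $k$, $\mathbb E|S|\ge ca$ and $\mathbb ES^2\le a^\beta$.

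*Proof.* See Appendix A. ∎

These moments may be dominated by rare events, so we do not use a Taylor expansion in $\gamma S$. The next lemma finds a suitable $\gamma$ by averaging over all scales.

**Lemma 3.** There are constants $p,\kappa\in(0,1/2]$ and $C_0\ge1$ such that, for large $k$, some $\gamma\in[a^{-\beta},C_0/a]$ satisfies

$$\mathbb E\max\{|1+\gamma S|,\kappa\}^p\le1-\gamma a^{3/4}.$$

*Proof.* See Appendix B. ∎

The remaining effects of one period, including the outward drift, are smaller than this gain.

**Lemma 4.** Let $0<\gamma\le C_0/a$ and let $k$ be large. The iteration (7) has the following properties.

1. For $0\le s\le t\le n$ and every $\mathbf x$, $\mathbb E\|\mathbf M_{s,t}\mathbf x\|\le Cna\|\mathbf x\|$.
2. If it starts at $\mathbf e$, then $\mathbb E|z_n-1-\gamma S|\le Cn^5\gamma\sqrt a$ and $\mathbb E\|\mathbf y_n\|\le Cn^4\gamma$.
3. If it starts at a unit vector $(0,\mathbf y_0)$, then $\mathbb E|z_n|\le Cn^3$ and $\mathbb E\|\mathbf y_n\|\le1/n$.

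*Proof.* See Appendix C. ∎

Together, these lemmas give contraction of a fractional moment.

**Lemma 5.** For large $k$, with $p$ and $\gamma$ from Lemma 3, every $\mathbf x$ and all $s\le t$ satisfy

$$\mathbb E\|\mathbf M_{s,t}\mathbf x\|^p\le\gamma^{-2}(1-2\gamma)^{t-s}\|\mathbf x\|^p.$$

*Proof.* Let $\mathbf M=\mathbf M_{0,n}$ and $\|(z,\mathbf y)\|_*=|z|+n^4\|\mathbf y\|$. Put $X=\max\{\|\mathbf M\mathbf e\|_*,\kappa\}$. The map $r\mapsto\max\{r,\kappa\}^p$ is $(1/\kappa)$-Lipschitz. Lemma 3 and Lemma 4(2) therefore give

$$\mathbb EX^p\le1-\gamma a^{3/4}+Cn^8\gamma\sqrt a\le1-2n\gamma\le(1-2\gamma)^n.$$

Let $\|\mathbf x\|_*=1$ and $\vartheta=n^4\|\mathbf y\|$, so that $|z|=1-\vartheta$. Put $\Xi=\|\mathbf M(0,\mathbf y)\|_*/\vartheta$, with $\Xi=0$ if $\vartheta=0$. By Lemma 4(3), $\mathbb E\Xi\le C/n\le\kappa$. Concavity and $X\ge\kappa$ give

$$\|\mathbf M\mathbf x\|_*^p\le\big((1-\vartheta)X+\vartheta\Xi\big)^p\le X^p+p\vartheta X^{p-1}(\Xi-X)\le X^p+p\vartheta\kappa^{p-1}(\Xi-\kappa).$$

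Taking expectations and using homogeneity, $\mathbb E\|\mathbf M\mathbf x\|_*^p\le(1-2\gamma)^n\|\mathbf x\|_*^p$ for every $\mathbf x$.

Any time interval consists of full periods and at most two partial ones, and these are independent. Each partial period contributes a factor of at most $(Cna)^p$, by Lemma 4(1) and Jensen's inequality. Changing norms contributes $(2n^4)^p$. The missing contraction on the partial periods contributes $(1-2\gamma)^{-2n}\le2$. Since $p\le1/2$, the product of these factors is at most $Cn^3a\le\gamma^{-2}$. ∎

The last lemma serves the converse. It says that one forward-difference estimate already acts as a small perturbation.

**Lemma 6.** For each $\delta_0\in(0,1)$ there is $C_1$, depending only on $\delta_0$, such that the following holds. Let $\ell=\rho=1$, $\lambda_{\min}(\nabla^2f(\mathbf x_0))=-\gamma<0$ and $0<v\le\gamma/(C_1d^{3/2})$. For every unit vector $\mathbf e$ and every $|s|\le v(\gamma/d)^3/(C_1m)$, the laws of $\hat\nabla f(\mathbf x_0)$ and $\hat\nabla f(\mathbf x_0)+s\mathbf e$ are within total variation distance $\delta_0$.

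*Proof.* See Appendix D. ∎

### B. Proof of Theorem 1

Take $p$ and $\gamma$ from Lemma 3. By (3), the iteration (1) can be written as $\mathbf x_{s+1}=\mathbf M_{s,s+1}\mathbf x_s+\boldsymbol\zeta_s$, where

$$\boldsymbol\zeta_s=\boldsymbol\xi_s-h_s\boldsymbol\omega_s-h_s\mathbf W_s\big(\nabla f(\mathbf x_s)-\mathbf H_\gamma\mathbf x_s\big).$$

Let $U_t$ be the left side of (4). For $s<\tau$, we have $\|\nabla f(\mathbf x_s)-\mathbf H_\gamma\mathbf x_s\|\le\gamma^{4/p}\|\mathbf x_s\|$. Subadditivity of $r\mapsto r^p$ and Jensen's inequality give

$$\mathbb E\big[\|\boldsymbol\zeta_s\|^p\mathbf 1_{s<\tau}\big]\le C\big((r_s+v_s)^p+\gamma^4U_s\big).$$

On $\{t\le\tau\}$,

$$\mathbf x_t=\mathbf M_{0,t}\mathbf x_0+\sum_{s<t}\mathbf M_{s+1,t}\boldsymbol\zeta_s\mathbf 1_{s<\tau}.$$

The matrix $\mathbf M_{s+1,t}$ is independent of $\boldsymbol\zeta_s\mathbf 1_{s<\tau}$. Lemma 5 thus gives $U_t\le\bar U_t$, where $\bar U_0=\gamma^{-2}\|\mathbf x_0\|^p$ and

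$$\bar U_{t+1}=(1-2\gamma)\bar U_t+C\gamma^{-2}\big((r_t+v_t)^p+\gamma^4U_t\big).$$

For large $k$ we have $C\gamma\le1$, so

$$\bar U_{t+1}\le(1-\gamma)\bar U_t+\gamma^{-3}(r_t+v_t)^p.$$

This proves (4). Since $\mathbb P(\tau=t)\le R^{-p}U_t$, summing (4) proves (5). If the radii have summable $p$-th powers, then $\sum_tU_t<\infty$. Hence $\sum_t\|\mathbf x_t\|^p<\infty$ almost surely on $\{\tau=\infty\}$. ∎

### C. Proof of Corollary 1

By Lemma 1, the setting $(c/\ell,m_+)$ is amplifying, while $(c/\ell,d+1)$ is safe. Take the resulting $p$ and set $R=\epsilon^{-1/p}$. Give the algorithm the gradient bound $2\ell R\sqrt d$ and the gap bound $7\ell R^2$. For small $\epsilon$, these determine a batch size $m\ge d+1$. Choose $\gamma$ for $\mathcal S(k,m)$, and use $f_{\gamma,R}$. As $k$ is fixed, $\gamma\ge e^{-Ck}$ stays bounded away from zero.

Up to logarithmic factors, the parameters of [1] have the following orders:

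$$r,\ g_{thres}\asymp\epsilon,\qquad f_{thres}\asymp\epsilon^{3/2},\qquad t_{thres}\asymp\epsilon^{-1/2},\qquad v=O(\epsilon^3).$$

By (3), the first estimate has norm below $g_{thres}$ with probability tending to $1$. The algorithm then perturbs once, and makes no further perturbation before its test at time $t_{thres}$. We may therefore apply Theorem 1 to the run with this single initial perturbation.

By (5), $\mathbb P(\tau\le t_{thres})=O(\epsilon\,t_{thres})\to0$. The right side of (4) is $\widetilde O(\epsilon^p)$, so $\|\mathbf x_{t_{thres}}\|\le\epsilon^{7/8}$ with probability tending to $1$. The function value has then changed by $O(\epsilon^{7/4})=o(f_{thres})$. The test therefore returns the perturbed initial point, where the least Hessian eigenvalue is $-\gamma\ell<-\sqrt{\rho\epsilon}$. ∎

### D. Proof of Theorem 2

Rescale so that $\ell=\rho=1$. Safety gives $h_t\le2$ and $h_t(d+1)/m_t\le2$. Thus $\gamma\sum_{t=1}^{T-1}h_t\le L+2\le2L$, and the left side of (6) is at most $4\gamma L$. This proves that (6) holds when $\gamma L\le1$.

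Let $\mathbf H=\nabla^2f(\mathbf x_0)$, and let $\mathbf e$ now be a unit eigenvector for $-\gamma$. Put $\iota=10^{-4}/L$, and let $\mathbb B$ be the closed ball of radius $\iota\gamma$ around $\mathbf x_0$. Apply Lemma 6 with $\delta_0=e^{-10}/32$, and set

$$s=\frac{h_0v(\gamma/d)^3}{C_1m_0}.$$

Start a second run at $\mathbf x_1'=\mathbf x_1+s\mathbf e$, using the same directions from then on. The laws of the two runs are within total variation distance $\delta_0$.

Let $\boldsymbol\delta_t=\mathbf x_t'-\mathbf x_t$. For a direction $\mathbf u$, the two difference quotients differ by

$$\mathbf u^\top\Big(\int_0^1\!\!\int_0^1\nabla^2f(\mathbf x_t+\theta_1\boldsymbol\delta_t+\theta_2v\mathbf u)\,d\theta_1d\theta_2\Big)\boldsymbol\delta_t.$$

Put $\mathbf H_t=\int_0^1\nabla^2f(\mathbf x_t+\theta\boldsymbol\delta_t)\,d\theta$. It follows that

$$\boldsymbol\delta_{t+1}=(\mathbf I-h_t\mathbf W_t\mathbf H_t)\boldsymbol\delta_t+\boldsymbol\omega_t',$$

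where $\boldsymbol\omega_t'$ has conditional $L^2$ norm at most $2h_tvd^{3/2}\|\boldsymbol\delta_t\|\le h_t\iota\gamma\|\boldsymbol\delta_t\|$. Once either run has left $\mathbb B$, continue this recursion with $\mathbf H_t=\mathbf H$ and $\boldsymbol\omega_t'=0$. Then $\mathbf H_t$ is always determined by the past, and satisfies $\|\mathbf H_t-\mathbf H\|\le\iota\gamma$ and $\mathbf H_t\preceq\mathbf I$.

By (2), the conditional second moment of $(\mathbf I-h_t\mathbf W_t\mathbf H_t)\boldsymbol\delta_t$ equals $\boldsymbol\delta_t^\top Q_t(\mathbf H_t)\boldsymbol\delta_t$, where

$$Q_t(\lambda)=(1-h_t\lambda)^2+h_t^2\lambda^2(d+1)/m_t.$$

This polynomial is convex, and safety says exactly that $Q_t(1)\le1$. Its maximum on $[-(1+\iota)\gamma,1]$ is therefore at the left endpoint. Hence

$$\|\boldsymbol\delta_{t+1}\|_{L^2}\le(1+h_t\gamma)\exp\Big(2\iota h_t\gamma+h_t^2\gamma^2\frac{d+1}{m_t}\Big)\|\boldsymbol\delta_t\|_{L^2}.$$

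With $\Gamma_t=\prod_{j=1}^{t-1}(1+h_j\gamma)$, condition (6) gives $\|\boldsymbol\delta_t\|_{L^2}\le e^5s\Gamma_t$ for $t\le T$. For the mean, we have

$$\mathbb E\,\mathbf e^\top\boldsymbol\delta_{t+1}\ge(1+h_t\gamma)\,\mathbb E\,\mathbf e^\top\boldsymbol\delta_t-2\iota h_t\gamma\,\mathbb E\|\boldsymbol\delta_t\|.$$

Dividing by $\Gamma_{t+1}$ and summing gives

$$\mathbb E\,\mathbf e^\top\boldsymbol\delta_T\ge(1-4\iota Le^5)\,s\Gamma_T\ge s\Gamma_T/2.$$

By the Cauchy–Schwarz inequality, $\mathbb P(\mathbf e^\top\boldsymbol\delta_T\ge s\Gamma_T/4)\ge e^{-10}/16$.

Now $\Gamma_T\ge e^{L/2}$, and $v\le\gamma/d$ gives $s\ge(h_0v/m_0)^4/(8C_1)$. For large $C$, the hypothesis on $L$ makes $s\Gamma_T/4$ exceed the diameter of $\mathbb B$. So with probability at least $e^{-10}/16$, one of the runs leaves $\mathbb B$ by time $T$. Their exit probabilities differ by at most $\delta_0$. The original run therefore leaves with probability at least $e^{-10}/64$. ∎

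## VI. Conclusion

The error of the Gaussian estimator can either replace the perturbation in estimated gradient descent or defeat it. At step size $1/\ell$, using $d+1$ samples in every iteration suffices to leave weak saddles without a perturbation. Rare bursts with $d-2$ samples can make such saddles attracting. For the saddles constructed here, the transition occurs where the first moment $\mu$ equals one.

Our example needs two settings, and we do not know whether a single constant setting can make a strict saddle attracting. We also do not know whether condition (6) can be dropped from Theorem 2, which would extend the converse to strong negative curvature at the full safe step size.

## Appendix A: Proof of Lemma 2

Let $K=(d+1)\max\{2,h_+\}$. Since $\|\mathbf W\|\le\operatorname{tr}\mathbf W$, we have $\|h_t\mathbf W_t\|_{L^2}\le K$.

Negating the first coordinate of every direction in iteration $t$ preserves the joint law of the directions. It negates $\mathbf b_t$ and fixes $\mathbf V_t$. Doing this for all $t<n/2$ negates $S$, which proves symmetry.

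For the same reason, $S$ has the law of $\sum_{s<n/2\le t}\sigma_s\sigma_tc_{st}$, where the $\sigma_j$ are independent uniform signs. Let $s_1$ and $t_1$ be the first and last iterations of the burst. Multiplying this sum by $\sigma_{s_1}\sigma_{t_1}$ and averaging over the signs leaves $c_{s_1t_1}$. Jensen's inequality, independence and rotation invariance give

$$\mathbb E|S|\ge\mathbb E|c_{s_1t_1}|=h_+^2\;\mathbb E|\mathbf b_{t_1}^\top\mathbf y|\;\mu_+^{2k-2}\;\mathbb E\|\mathbf b_{s_1}\|\ge ca,$$

where $\mathbf y$ is any unit vector.

By Lemma 1, a factor $\mathbf I-h_j\mathbf V_j$ outside the burst does not increase the $L^2$ norm of a vector independent of it. A factor inside the burst increases that norm by at most $1+K$. Thus $\|S\|_{L^2}\le n^2K^2(1+K)^{2k}$. As $\mu_+>1$, this is at most $a^{\beta/2}$ for a constant $\beta\ge2$ and large $k$. ∎

## Appendix B: Proof of Lemma 3

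Set $\alpha=1+1/(8\beta)$. Splitting the integral at $1$ and expanding the logarithms gives

$$\int_0^\infty\frac{\log|1-s^2|}{s^{1+\alpha}}\,ds=\frac2{\alpha^2}-\sum_{j\ge1}\frac4{4j^2-\alpha^2}<0. \tag{8}$$

The inequality holds because the middle expression vanishes at $\alpha=1$ and is strictly decreasing on $(0,2)$.

As $p\downarrow0$, the function $p^{-1}\big(|1+s|^p+|1-s|^p-2\big)$ decreases to $\log|1-s^2|$. At $p=1/2$ it is integrable against $s^{-1-\alpha}ds$. By monotone convergence and (8), its integral is negative for some $p\in(0,1/2]$. Letting $\kappa\downarrow0$ in the same way, we find $\kappa\in(0,1/2]$ such that

$$\phi(s)=\tfrac12\max\{|1+s|,\kappa\}^p+\tfrac12\max\{|1-s|,\kappa\}^p-1$$

satisfies $I:=\int_0^\infty\phi(s)s^{-1-\alpha}ds<0$. The function $\phi$ is even, $\phi\ge-1$, and $|\phi(s)|\le C\min\{s^2,|s|^p\}$. In particular, this integral converges absolutely.

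By symmetry of $S$,

$$G(\gamma):=\mathbb E\max\{|1+\gamma S|,\kappa\}^p-1=\mathbb E\phi(\gamma S).$$

Fubini's theorem, Jensen's inequality and Lemma 2 give a constant $c_1>0$ with

$$\int_0^\infty G(\gamma)\gamma^{-1-\alpha}d\gamma=I\,\mathbb E|S|^\alpha\le-c_1a^\alpha. \tag{9}$$

Choose $C_0\ge1$ with $C_0^{-\alpha}\le c_1/2$. Suppose that $G(\gamma)>-\gamma a^{3/4}$ throughout $[a^{-\beta},C_0/a]$. We bound three parts of the integral from below.

- On $(0,a^{-\beta})$, we have $G(\gamma)\ge-C\gamma^2a^\beta$. This part is at least $-Ca^{\beta(\alpha-1)}=-Ca^{1/8}$.
- On $[a^{-\beta},C_0/a]$, the supposition gives at least $-a^{3/4}a^{\beta(\alpha-1)}/(\alpha-1)=-Ca^{7/8}$.
- On $(C_0/a,\infty)$, the bound $G\ge-1$ gives at least $-c_1a^\alpha/2$.

For large $k$, their sum exceeds $-c_1a^\alpha$, which contradicts (9). ∎

## Appendix C: Proof of Lemma 4

Let $K$ be as in Appendix A. For $0\le s\le t\le n$, write

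$$\mu_t=\mu(\eta_t,m_t),\qquad \Pi(s,t)=\prod_{j=s}^{t-1}\mu_j,\qquad \lambda_t=\prod_{j<t}\max\{\mu_j,1\}\le a.$$

Outside the burst, Lemma 1 gives $\mu_t\le\mu_-<1$, where $\mu_-^2=(1-h_-)^2+h_-^2d/m_-$. For large $k$, it follows that

$$\Pi(0,t)\le1,\qquad \Pi(s,n)\le1,\qquad \Pi(0,n)\le\frac1{2n}.$$

We also have $\Pi(s+1,t)\lambda_s\le\lambda_t$ for $s<t$.

Put $Z_t=\mathbb E|z_t|$ and $Y_t=\mathbb E\|\mathbf y_t\|$. By (7) and independence,

$$Z_{t+1}\le(1+\gamma K)Z_t+KY_t,\qquad Y_{t+1}\le\mu_tY_t+\gamma KZ_t.$$

For large $k$, $\gamma(K+nK^2)\le1/n$. Therefore

$$Z_{t+1}+nKY_{t+1}\le(1+1/n)\max\{\mu_t,1\}\,(Z_t+nKY_t). \tag{10}$$

Iterating (10) from any starting time proves part 1.

Now start from a unit vector at time $0$. Inequality (10) gives $Z_t\le Cn\lambda_t$, and hence

$$Y_t\le\Pi(0,t)\|\mathbf y_0\|+\gamma K\sum_{s<t}\Pi(s+1,t)Z_s\le\|\mathbf y_0\|+Cn^2\gamma\lambda_t. \tag{11}$$

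Summing the increments of $z_t$ gives

$$\mathbb E|z_t-z_0|\le\sum_{s<t}(\gamma KZ_s+KY_s)\le Cn\|\mathbf y_0\|+Cn^3\gamma\lambda_t. \tag{12}$$

Since $\gamma\lambda_t\le C_0$, we obtain $Z_t\le Cn^3$. The first inequality in (11) then gives

$$Y_n\le\frac{\|\mathbf y_0\|}{2n}+Cn^4\gamma.$$

This proves part 3 and the second claim of part 2.

Finally, start from $\mathbf e$. Solving the second equation of (7) and substituting into the first gives

$$z_n=1+\gamma\sum_{t<n}h_tw_tz_t+\gamma\sum_{s<t<n}c_{st}z_s.$$

Consequently,

$$z_n-1-\gamma S=\gamma\sum_th_tw_tz_t+\gamma\sum_{s<t}c_{st}(z_s-1)+\gamma{\sum}'c_{st},$$

where $\sum'$ runs over pairs $s<t$ in the same half of the period. The variable $c_{st}$ is independent of $z_s$, and $\mathbb E|c_{st}|\le K^2\Pi(s+1,t)$.

The first term has $L^1$ norm at most $Cn^4\gamma$. By (12), the second has $L^1$ norm at most $Cn^5\gamma^2a\le Cn^5\gamma$. Each half contains only $k$ burst iterations, so the third has $L^1$ norm at most $Cn^2\gamma\sqrt a$. This proves the remaining claim. ∎

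## Appendix D: Proof of Lemma 6

Constants in this proof depend only on $\delta_0$. Let $\mathbf g=\nabla f(\mathbf x_0)$, $\mathbf H=\nabla^2f(\mathbf x_0)$ and $\sigma=\|\mathbf g\|+\gamma v$. Define

$$\varphi(\mathbf u)=\frac{f(\mathbf x_0+v\mathbf u)-f(\mathbf x_0)}v,\qquad \tilde\varphi=\varphi+\mathbf u^\top\nabla\varphi,\qquad \mathbf F(\mathbf u)=\varphi(\mathbf u)\mathbf u.$$

After conditioning on the other $m-1$ directions, it suffices to compare $\mathbf F(\mathbf u)$ with $\mathbf F(\mathbf u)+ms\mathbf e$.

By Taylor's theorem, $\varphi$ and $\tilde\varphi$ are within $v^2\|\mathbf u\|^3$ of the respective polynomials

$$\mathbf g^\top\mathbf u+\tfrac v2\mathbf u^\top\mathbf H\mathbf u,\qquad 2\mathbf g^\top\mathbf u+\tfrac{3v}2\mathbf u^\top\mathbf H\mathbf u.$$

Each has variance at least $\|\mathbf g\|^2+v^2\gamma^2/2\ge\sigma^2/4$. The Carbery–Wright inequality [18] states that a nonzero polynomial $P$ of degree at most two in a standard Gaussian vector satisfies $\mathbb P(|P|\le t\|P\|_{L^2})\le C\sqrt t$, with $C$ absolute.

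Together with Markov's inequality, this gives a constant $t>0$ with the following property. With probability at least $1-\delta_0/2$, both polynomials exceed $3t\sigma$ in absolute value and $\|\mathbf u\|\le\sqrt d/t$. If $C_1\ge t^{-4}$, then $|\varphi|,|\tilde\varphi|\ge2t\sigma$ on this event.

Choose a smooth $\chi_0:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$ and equals $1$ outside $(-2,2)$. Set

$$\chi=\chi_0\Big(\frac{\varphi}{t\sigma}\Big)\chi_0\Big(\frac{\tilde\varphi}{t\sigma}\Big)\Big(1-\chi_0\Big(\frac{t\|\mathbf u\|}{\sqrt d}\Big)\Big),\qquad
\mathbf X=\frac1\varphi\Big(\mathbf e-\frac{\mathbf e^\top\nabla\varphi}{\tilde\varphi}\,\mathbf u\Big).$$

Then $\mathbb E(1-\chi)\le\delta_0/2$, and $\chi\mathbf X$ is a compactly supported $C^1$ vector field. Since $D\mathbf F=\varphi\mathbf I+\mathbf u\nabla\varphi^\top$, direct substitution gives $(D\mathbf F)\mathbf X=\mathbf e$.

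On the support of $\chi$, smoothness and $v\le\sigma/\gamma$ give

$$\|\mathbf u\|\le C\sqrt d,\qquad \|\nabla^2\varphi\|\le\frac\sigma\gamma,\qquad \|\nabla\varphi\|,\|\nabla\tilde\varphi\|\le\frac{C\sigma\sqrt d}\gamma.$$

Therefore

$$\|\nabla\chi\|\le\frac{C\sqrt d}\gamma,\qquad \|\mathbf X\|\le\frac{Cd}{\gamma\sigma},\qquad \|D\mathbf X\|\le\frac{Cd^{3/2}}{\gamma^2\sigma}.$$

For smooth $\Theta:\mathbb R^d\to[0,1]$, Gaussian integration by parts yields

$$\Big|\frac{d}{dr}\mathbb E[\chi\,\Theta(\mathbf F+r\mathbf e)]\Big|
=\Big|\mathbb E\big[\Theta(\mathbf F+r\mathbf e)\big(\chi\,\mathbf u^\top\mathbf X-\operatorname{div}(\chi\mathbf X)\big)\big]\Big|
\le\frac{Cd^{5/2}}{\gamma^2\sigma}\le\frac{C(d/\gamma)^3}v.$$

Such test functions determine total variation distance. That distance is thus at most $\delta_0/2+Cm|s|(d/\gamma)^3/v$, which is at most $\delta_0$ for large $C_1$. ∎

## Appendix E: Proof of Proposition 1

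By continuity and Lemma 1, there are $\alpha\in(1,2]$ and $\bar\mu<1$ such that $\|(\mathbf I-h\mathbf V)\mathbf y\|_{L^\alpha}\le\bar\mu\|\mathbf y\|$ for both settings. Start (7) at $(1,0,\dots,0)$, and put

$$\Gamma_t=\prod_{j<t}(1+h_j\gamma),\qquad X_t=z_t/\Gamma_t,\qquad J_t=\max_{s\le t}\|X_s\|_{L^\alpha}.$$

The process $X_t$ is a martingale. The second equation of (7) gives

$$\|\mathbf y_{t+1}\|_{L^\alpha}\le\bar\mu\|\mathbf y_t\|_{L^\alpha}+\gamma K\Gamma_tJ_t,$$

so $\|\mathbf y_t\|_{L^\alpha}\le C\gamma\Gamma_tJ_t$. The first equation then gives $\|X_{t+1}-X_t\|_{L^\alpha}\le C\gamma J_t$.

The von Bahr–Esseen inequality [19] states that martingale differences $D_j$ satisfy $\mathbb E|\sum_jD_j|^\alpha\le2\sum_j\mathbb E|D_j|^\alpha$ for $1\le\alpha\le2$. Hence

$$\mathbb E|X_t-1|^\alpha\le Ct\gamma^\alpha J_{t-1}^\alpha.$$

By induction, $\|X_t-1\|_{L^\alpha}\le1/4$ for $t\le c\gamma^{-\alpha}$. At $t=\lfloor c\gamma^{-\alpha}\rfloor$, we therefore have $z_t\ge\Gamma_t/2$ with probability at least $1/2$. For small $\gamma$, $\Gamma_t\ge\exp(c'\gamma^{1-\alpha})$ with a constant $c'>0$. Thus $\mathbb E\|\mathbf x_t\|^p>\gamma^{-3}$ when $\gamma$ is small enough, and (4) fails. ∎

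## Appendix F: Proof of Theorem 3

Rescale so that $\ell=\rho=1$. Write $\mathbf g_t=\nabla f(\mathbf x_t)$ and $\nu=2vd^{3/2}=2\epsilon/L^3$. By increasing $C$, we may assume that $L$ exceeds any given absolute constant.

Smoothness, (2) and (3) give

$$\begin{aligned}
\mathbb E[f(\mathbf x_{t+1})\mid\mathbf x_t]-f(\mathbf x_t)
&\le-h\|\mathbf g_t\|^2+h\nu\|\mathbf g_t\|+\frac hL\|\mathbf g_t\|^2+h^2\nu^2\\
&\le-\frac h2\|\mathbf g_t\|^2+2h\nu^2.
\end{aligned}$$

Extending the run to $2N$ iterations for the analysis, we obtain

$$\sum_{t<2N}\mathbb E\|\mathbf g_t\|^2\le\frac{2\Delta}h+8N\nu^2\le\frac{3N\epsilon^2}{L^5}. \tag{13}$$

Condition on an iterate $\mathbf x_t$ whose least Hessian eigenvalue is $-\gamma<-\sqrt\epsilon$. The hypotheses of Theorem 2 hold from this point. The bounds on $L$ and $v$ follow from their definitions, and (6) follows from $h(d+1)/m\le1/L$. The resulting time $T$ satisfies

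$$hT\le\frac{2L}\gamma,\qquad T\le T_0:=\Big\lfloor\frac{2L}{h\sqrt\epsilon}\Big\rfloor\le N.$$

Let $G=\sum_{j=t}^{t+T-1}\mathbb E[\|\mathbf g_j\|^2\mid\mathbf x_t]$. Split each estimate into $\mathbf g_j$, the martingale difference $(\mathbf W_j-\mathbf I)\mathbf g_j$, and $\boldsymbol\omega_j$. The Cauchy–Schwarz and Doob inequalities give

$$\mathbb E\Big[\max_{j\le T}\|\mathbf x_{t+j}-\mathbf x_t\|^2\Bigm|\mathbf x_t\Big]
\le3h^2\Big(T+\frac{4(d+1)}m\Big)G+3h^2T^2\nu^2
\le\frac{18hL}\gamma G+\frac{48\gamma^2}{L^4}.$$

By Theorem 2, the left side is at least $c\gamma^2/L^2$. For large $L$, it follows that

$$G\ge\frac{c'\gamma^3}{hL^3}\ge\frac{c''T_0\epsilon^2}{L^4},$$

where $c,c',c''>0$ are absolute. Therefore, for every $t<N$,

$$\frac{c''T_0\epsilon^2}{L^4}\;\mathbb P\big(\lambda_{\min}(\nabla^2f(\mathbf x_t))<-\sqrt\epsilon\big)\le\sum_{j=t}^{t+T_0-1}\mathbb E\|\mathbf g_j\|^2.$$

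Summing over $t$ and using (13), the expected number of iterates that violate the curvature condition is $O(N/L)$. By (13) and Markov's inequality, the expected number that violate the gradient condition is at most $3N/L^5$. Their sum is at most $N/10$ for large $C$. Finally, the run uses $(m+1)N=O(L^6d\ell\Delta/\epsilon^2)$ queries. ∎
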